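# Exclusive Hierarchies: When Range Moves Are Optimal in Associative Hierarchical Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—We present two results on move making in associative hierarchical random fields (AHRFs): a condition under which range moves are transformationally optimal, with a matching converse, and a way of recognising that condition from the weights.

Range expansion was known to be transformationally optimal under hierarchical consistency. Range swap also required that no auxiliary layer contain pairwise connections. We replace both requirements by a strictly weaker one, *exclusivity*: two labels held by disjoint sets of pixels never claim the same auxiliary variable. On an exclusive hierarchy, with ties resolved in favour of the free label, both moves are optimal for the higher-order energy. Exclusivity is also necessary if the hierarchy has a *void* label, one whose constant labelling leaves every auxiliary variable free. If such a hierarchy is not exclusive, then on fields assembled from copies of it, deciding whether an expansion can lower the energy is NP-complete.

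Suppose that edge weights do not depend on the label, and that each auxiliary variable has reward at most $\rho$, and parent weight at most $\pi$, times its child weight. Then both moves are optimal whenever $2\rho+\pi\le 1$, at any depth and however strong the connections within a layer. For $\rho>0$ this threshold is sharp. For arbitrary weights, we decide in polynomial time whether a hierarchy remains exclusive under every refinement, that is, every splitting of its variables into copies with the same weight totals.

**Index Terms**—Higher-Order Random Fields, Graph Cuts, Range Moves, Submodularity, Computational Complexity.

## 1 Introduction

An AHRF (Ladický et al, 2014) attaches auxiliary variables to image segments and to groups of segments. Each of these variables takes either an object label or a free label $L_F$. Minimising over them leaves a higher-order energy on the pixels, and this is the energy we wish to reduce.

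Graph cut algorithms work instead with the pairwise energy over all variables, and a single move offers each auxiliary variable only a few labels. A good change to the pixels can therefore be missed because the auxiliary variables are unable to follow it. A move making algorithm that never suffers from this is called *transformationally optimal*.

### 1.1 Known Guarantees

Russell et al (2010) and Ladický et al (2014, section 4.4) introduced range expansion and range swap. They showed range expansion to be transformationally optimal under *hierarchical consistency*, which allows an auxiliary variable to prefer a label only when a weighted majority of its children take it. For range swap they further excluded pairwise connections within auxiliary layers. To our knowledge these are the strongest guarantees of this kind for AHRFs.

Consistency is enforced by making the children of a variable outweigh its parents and neighbours. This limits the smoothing between segments, which is one of the main reasons for using the model. We show that what the moves need is weaker: different labels must not compete for the same variable.

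### 1.2 Overview of our Results

We keep the potentials and the moves of Ladický et al (2014), and resolve ties in favour of $L_F$. We prove the following.

1. Both range moves are transformationally optimal on every exclusive hierarchy (Theorem 1). This class strictly contains the hierarchically consistent AHRFs, and range swap needs no further restriction.
2. For a hierarchy with a void label, exclusivity is necessary for either move. When it fails, the optimal expansion problem is NP-hard on fields assembled from copies of the hierarchy (Theorem 2).
3. For label-independent edge weights, the threshold on the relative reward $\rho>0$ and relative parent weight $\pi$ is exactly $2\rho+\pi\le1$ (Theorem 3). The earlier sufficient condition reads $\rho+\pi+\nu<1/2$, where $\nu$ is the relative strength of the connections within a layer.
4. Exclusivity of all refinements of a hierarchy is decidable in polynomial time (Theorem 4). For hierarchies with a void label, this is the weakest sufficient condition that refinement preserves.

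These results concern the optimality of individual moves. We make no claim about the distance between a local and a global minimum.

## 2 Random Field Formulation

Let $\mathcal V$ be the set of pixels, $\mathcal A$ the set of auxiliary variables, and $\mathcal L$ a set of at least two labels. We write $\mathbf x\in\mathcal L^{\mathcal V}$ and $\mathbf y\in(\mathcal L\cup\{L_F\})^{\mathcal A}$ for their labellings, $z_v$ for the label of a variable $v$ of either kind, and $\Delta(\cdot)$ for the indicator function. All parameters are rational.

### 2.1 Hierarchies

A *hierarchy* $H$ consists of rewards $r_c^l$ and weights $u_{cv}^l\ge0$, for $l\in\mathcal L$, $c\in\mathcal A$ and variables $v\ne c$. All other weights, including those leaving a pixel, are zero. The energy is $E(\mathbf x,\mathbf y)=B(\mathbf x)+E^a(\mathbf x,\mathbf y)$, where $B$ collects the base layer potentials and

$$E^a(\mathbf x,\mathbf y)=\sum_{c:\,y_c\ne L_F}\Big(-r_c^{y_c}+\sum_v u_{cv}^{y_c}\,\Delta(z_v\ne y_c)\Big). \tag{1}$$

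The higher-order energy is $E(\mathbf x)=B(\mathbf x)+E^a(\mathbf x)$, with $E^a(\mathbf x)=\min_{\mathbf y}E^a(\mathbf x,\mathbf y)$.

Up to a constant, the AHRFs of Ladický et al (2014) have this form.

- A unary potential $\phi_c$ gives $r_c^l=\phi_c(L_F)-\phi_c(l)$.
- A Robust $P^n$ connection from $c$ to a child $v$ in the layer below gives $u_{cv}^l=w_vk_c^l$. We call $k_c^l$ the *slope*.
- A connection within a layer, of the form in their equation (44), gives $u_{cd}^l=u_{dc}^l=K_{cd}^l$.

We call such hierarchies *layered*. The general form (1) needs no layers, and it lets the weight of a child depend on its parent, as in Russell et al (2010).

### 2.2 Range Moves

A labelling $\mathbf y$ is *optimal for* $\mathbf x$ if it minimises $E^a(\mathbf x,\cdot)$. It is a *completion* of $\mathbf x$ if it has the largest number of free variables among the optimal labellings.

A *range expansion* on $\alpha$ lets each pixel keep its label or take $\alpha$, and lets each auxiliary variable keep its label or take $\alpha$ or $L_F$. A *range swap* on $\alpha,\beta$ fixes every variable whose label lies outside $\{\alpha,\beta,L_F\}$. The remaining pixels choose from $\{\alpha,\beta\}$, and the remaining auxiliary variables from $\{\alpha,\beta,L_F\}$.

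We call a family of moves *transformationally optimal for* $H$ if the following holds. Start from any $\mathbf x$ and any completion of it. Then for each pixel labelling $\mathbf x'$ that a move can reach, the same move can reach some $(\mathbf x',\mathbf y')$ with $\mathbf y'$ optimal for $\mathbf x'$.

This is the property of Ladický et al (2014, equation (36)), required for every $B$. If it holds, a minimiser $(\mathbf x^*,\mathbf y^*)$ of the pairwise energy over the move has $\mathbf y^*$ optimal for $\mathbf x^*$, and $\mathbf x^*$ is the best expansion or swap for $E(\mathbf x)$. If it fails at $\mathbf x'$, unary potentials that force $\mathbf x'$ make the move return a non-optimal $\mathbf y^*$.

### 2.3 Exclusive Hierarchies

Write $r^l(S)=\sum_{c\in S}r_c^l$ and $u^l(S,S')=\sum_{c\in S,v\in S'}u^l_{cv}$, and let a bar denote the complement in $\mathcal V\cup\mathcal A$. For $X\subseteq\mathcal V$ and $T\subseteq\mathcal A$ define

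$$f_l(X,T)=-r^l(T)+u^l\big(T,\overline{X\cup T}\big),\qquad g_l(X)=\min_T f_l(X,T). \tag{2}$$

Let $X_l$ be the set of pixels labelled $l$ by $\mathbf x$, and $U_l$ the set of auxiliary variables labelled $l$ by $\mathbf y$. Then

$$E^a(\mathbf x,\mathbf y)=\sum_{l\in\mathcal L}f_l(X_l,U_l). \tag{3}$$

As a function of $X\cup T$, $f_l$ is a directed cut function plus a modular function, so it is submodular. The minimisers of $f_l(X,\cdot)$ are therefore closed under intersection. We call the smallest one the *claim* $T_l(X)$. It can be found with one graph cut.

**Definition 1:** $H$ is *exclusive* if $T_\beta(X)\cap T_\gamma(Y)=\emptyset$ for all labels $\beta\ne\gamma$ and all disjoint $X,Y\subseteq\mathcal V$.

**Definition 2:** A label $\bot\in\mathcal L$ is *void* if, when every pixel takes $\bot$, it is optimal for every auxiliary variable to take $L_F$.

By (3), $\bot$ is void exactly when

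$$f_\bot(\mathcal V,T)\ge0\quad\text{and}\quad f_l(\emptyset,T)\ge0\qquad\text{for all }T\text{ and all }l\ne\bot. \tag{4}$$

The second condition says that no label gains anything in the hierarchy without support from a pixel. Any hierarchy with this property acquires a void label if we add a class with zero rewards. Void labels are used only in our converse results.

## 3 Relation to Previous Work

### 3.1 Hierarchical Consistency

A layered hierarchy is *hierarchically consistent* if it has the following property in every joint labelling. Whenever changing $y_c$ from $l$ to $L_F$ raises the energy, the children of $c$ labelled $l$ carry more than half of the total weight $\sum_v w_v$ of its children.[^1]

[^1]: This is the meaning explained and used by Ladický et al (2014). The energy inequality printed in their equation (39) points the other way.

**Proposition 1:** Every hierarchically consistent layered hierarchy is exclusive.

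*Proof:* Suppose not, and choose $c\in T_\beta(X)\cap T_\gamma(Y)$ in the lowest possible layer. Give $X\cup T_\beta(X)$ the label $\beta$, the other pixels $\gamma$, and the other auxiliary variables $L_F$. Since $T_\beta(X)$ is the smallest minimiser, freeing $c$ raises the energy. Hence more than half of the child weight of $c$ lies in $X\cup T_\beta(X)$. By symmetry, more than half lies in $Y\cup T_\gamma(Y)$.

Some child therefore belongs to both sets. It is not a pixel, because $X\cap Y=\emptyset$. It is not auxiliary, by the choice of $c$. □

The inclusion is strict. Take a segment $c$ with two pixels and reward $1$, and a segment $d$ with one other pixel and reward $1/2$. Set all pixel weights, all slopes and $K_{cd}$ to $1$. This hierarchy is exclusive by Theorem 3(a) below. If the pixels of $c$ take $\beta$ and the pixel of $d$ takes $\gamma$, the unique optimum is $y_c=y_d=\beta$. Thus $d$ takes a label held by none of its children, which the earlier argument cannot allow.

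### 3.2 Label-wise Decompositions

Splitting an energy into one binary problem per label, as in (3), underlies the partial optimality method of Kovtun (2003) and the relaxation of Osokin and Vetrov (2015). Fix et al (2013, Theorem 4.4) observed that a sum of submodular functions of the label classes has submodular expansion moves, and that the Robust $P^n$ model of Kohli et al (2008) is such a sum. Our question is when this structure survives minimisation over interacting auxiliary variables.

The proof of Proposition 3 is the uncrossing argument for isolating cuts (Dahlhaus et al, 1994). For layered hierarchies with label-independent edge weights, its hypothesis coincides, after the reparameterisation in Lemma 1 of Ladický et al (2014), with the convexity condition of Gridchyn and Kolmogorov (2013). In that case the separation of labels for a fixed $\mathbf x$ also follows from their work on $k$-submodular functions.

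Our hardness proof follows the usual pattern for non-submodular Boolean terms (Kolmogorov and Zabih, 2004). Refinements are modelled on fractional graph isomorphisms (Ramana et al, 1994), and the deletion loop in section 6.4 is a form of facial reduction (Borwein and Wolkowicz, 1981).

## 4 Transformational Optimality

### 4.1 Separating the Labels

The first lemma is standard (Topkis, 1978).

**Lemma 1:** Each $g_l$ is submodular, and $X\subseteq X'$ implies $T_l(X)\subseteq T_l(X')$.

*Proof:* For any $X,X'$, put $T=T_l(X)$ and $T'=T_l(X')$. Submodularity of $f_l$ gives

$$f_l(X\cap X',T\cap T')+f_l(X\cup X',T\cup T')\le g_l(X)+g_l(X').$$

This proves that $g_l$ is submodular. If $X\subseteq X'$, it also shows that $T\cap T'$ minimises $f_l(X,\cdot)$, so $T\subseteq T'$. □

**Lemma 2:** For every $\mathbf x$,

$$E^a(\mathbf x)\ge\sum_l g_l(X_l), \tag{5}$$

with equality if and only if the claims $T_l(X_l)$ are pairwise disjoint. In that case every optimal $\mathbf y$ satisfies $U_l\supseteq T_l(X_l)$ for all $l$, and the unique completion has $U_l=T_l(X_l)$.

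*Proof:* Inequality (5) follows from (3). A labelling $\mathbf y$ attains its right-hand side exactly when each $U_l$ minimises $f_l(X_l,\cdot)$. Then $U_l\supseteq T_l(X_l)$, and the claims are disjoint because the $U_l$ are. Conversely, disjoint claims define a labelling that attains the bound. □

### 4.2 Optimality of Expansion and Swap

**Theorem 1:** Let $H$ be exclusive. Then $E^a(\mathbf x)=\sum_l g_l(X_l)$ for all $\mathbf x$, and every expansion move energy of $E^a(\mathbf x)$ is submodular. Range expansion and range swap are transformationally optimal for $H$. More precisely, a move that starts from $\mathbf x$ and its completion, and can reach $\mathbf x'$, can reach $\mathbf x'$ together with its completion.

*Proof:* The formula for $E^a$ is Lemma 2. If the set $S$ of pixels moves to $\alpha$, the energy becomes

$$g_\alpha(X_\alpha\cup S)+\sum_{l\ne\alpha}g_l(X_l\setminus S),$$

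which is submodular in $S$ by Lemma 1.

Let $\mathbf y$ and $\mathbf y'$ be the completions of $\mathbf x$ and $\mathbf x'$. By Lemma 2, their label classes are the claims.

In an expansion, $X'_l\subseteq X_l$ for every $l\ne\alpha$, so $T_l(X'_l)\subseteq T_l(X_l)$. Hence $y'_c=l\notin\{\alpha,L_F\}$ implies $y_c=l$. That is, $y'_c\in\{y_c,\alpha,L_F\}$, as required.

In a swap, $X'_l=X_l$ for every $l\notin\{\alpha,\beta\}$, so the claims of these labels do not change. The fixed variables keep their labels, and all others take a label in $\{\alpha,\beta,L_F\}$. □

Since $T_\alpha$ can only grow in an expansion, the proof also covers the implementation of Ladický et al (2014), which fixes the variables already labelled $\alpha$.

### 4.3 The Converse

A field is *assembled from* $H$ if it consists of disjoint copies of $H$, possibly some further pixels, and a base energy $B$ made of unary terms and Potts terms with non-negative weights.

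**Theorem 2:** Let $H$ have a void label $\bot$. The following are equivalent.

1. $H$ is exclusive.
2. Range expansion is transformationally optimal for $H$.
3. Range swap is transformationally optimal for $H$.
4. Every expansion move energy of $E^a(\mathbf x)$ is submodular.

If they fail, the following problem is NP-complete: given a field assembled from $H$ and a labelling $\mathbf x$, decide whether some $\bot$-expansion lowers $E(\mathbf x)$.

*Proof:* Theorem 1 shows that statement 1 implies the others. Suppose then that $c\in T_\beta(X)\cap T_\gamma(Y)$, with $\beta\ne\gamma$ and $X\cap Y=\emptyset$.

The function $f_\bot$ is non-increasing in its first argument. By (4), therefore, all claims of $\bot$ are empty and $g_\bot\equiv0$. In particular $\beta,\gamma\ne\bot$. Also $T_l(\emptyset)=\emptyset$ and $g_l(\emptyset)=0$ for every $l$.

For $s,t\in\{0,1\}$, let $\mathbf x^{st}$ give $X$ the label $\beta$ if $s=1$, give $Y$ the label $\gamma$ if $t=1$, and give all other pixels $\bot$. Unless $s=t=1$, at most one claim is non-empty, so (5) is an equality. For $s=t=1$ two claims overlap, so (5) is strict. Hence, for some $\delta>0$,

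$$E^a(\mathbf x^{st})=g_\beta(X)\,s+g_\gamma(Y)\,t+\delta st. \tag{6}$$

All four labellings are $\bot$-expansions of $\mathbf x^{11}$, so (6) contradicts statement 4.

Let $\mathbf y$ be a completion of $\mathbf x^{11}$. It cannot give $c$ both labels, so by symmetry assume $y_c\ne\beta$. The $\bot$-expansion and the swap on $\gamma,\bot$ can both reach $\mathbf x^{10}$, and neither can give $c$ the label $\beta$. By Lemma 2, every labelling optimal for $\mathbf x^{10}$ does give $c$ the label $\beta$. Statements 2 and 3 therefore fail.

*Hardness.* The problem is in NP, because each copy of the fixed hierarchy $H$ can be evaluated in constant time. We reduce from Vertex Cover (Karp, 1972). Let $G$ be a graph with $m$ edges and cover number $\tau$, and let $\kappa$ be an integer.

Create a pixel for each vertex $v$, and a switch pixel $0$, all labelled $\beta$. Orient the edges arbitrarily, and create for each edge a copy of $H$ labelled $\mathbf x^{11}$. For a pixel $i$ not currently labelled $\bot$, let $s_i=1$ if it keeps its label in the expansion, and $s_i=0$ otherwise.

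After the move, the Potts indicator of two such pixels is $s_i+s_j-2s_is_j$ if their current labels agree, and $s_i+s_j-s_is_j$ if they differ. In either case the penalty $Ms_i(1-s_j)$, for $M>0$, is a positively weighted Potts term plus unary terms. With these penalties we impose two sets of constraints:

- in the copy for the edge $(v,w)$, $s_i=s_v$ for all $i\in X$, and $s_i=s_w$ for all $i\in Y$;
- $s_v\ge s_0$ for every vertex $v$.

Under the constraints, the copy for $(v,w)$ has energy (6) with $s=s_v$ and $t=s_w$. Add unary terms that cancel the linear parts, and further unary terms so that the total energy is

$$\delta\sum_{(v,w)}s_vs_w+\frac\delta2\sum_v(1-s_v)+C(1-s_0),\qquad C=\delta m-\frac\delta2\Big(\kappa+\frac12\Big).$$

Take $M$ larger than the range of all non-penalty terms, which is polynomially bounded. Then no labelling that violates a constraint is an improvement.

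The current labelling has energy $\delta m$, and it is the only feasible one with $s_0=1$. For $s_0=0$, an edge with $s_v=s_w=1$ costs $\delta$ and can be removed at cost $\delta/2$. A minimiser therefore has $\{v:s_v=0\}$ a vertex cover, and the minimum is $\delta\tau/2+C$. This is below $\delta m$ exactly when $\tau\le\kappa$. □

Fields assembled from an exclusive hierarchy are again exclusive, and section 5 solves their expansions with graph cuts. Thus, for each hierarchy with a void label, either range expansion is already optimal or the optimal expansion problem is NP-hard.

The void label cannot simply be omitted from Theorem 2. Take one auxiliary variable with two pixels of weights $3$ and $2$, slope $1$, and reward $5$ for every label. Either pixel alone claims the variable, so the hierarchy is not exclusive. Yet the optimal label is always that of the first pixel, and both range moves are transformationally optimal.

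## 5 Graph Constructions

The wider class of hierarchies needs no larger graphs. We restate the construction of Ladický et al (2014) in a form that also covers other moves.

Divide the labels into *rising* and *falling* labels. Call a move *two-sided* if:

- each pixel is fixed, or chooses between one rising and one falling label;
- each auxiliary variable is fixed, or chooses among $L_F$, at most one rising label and at most one falling label.

In a range expansion or range swap, $\alpha$ is rising and the other labels are falling.

**Lemma 3:** Over a two-sided move, $E^a(\mathbf x,\mathbf y)$ and any Potts terms can be represented by an st-cut, with one node per pixel and at most two per auxiliary variable.

*Proof:* Let $a_v=1$ mean that $v$ takes its rising label, and let $b_v=0$ mean that it takes its falling label. For a pixel, $a_v=b_v$. For an auxiliary variable, $(a_c,b_c)=(0,1)$ encodes $L_F$, and a prohibitive multiple of $a_c(1-b_c)$ excludes $(1,0)$.

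The rewards are unary. A term $u^l_{cv}\Delta(y_c=l)\Delta(z_v\ne l)$ is constant, unary, or equal to $u^l_{cv}a_c(1-a_v)$ for rising $l$ and $u^l_{cv}(1-b_c)b_v$ for falling $l$. Each such product is an edge of non-negative capacity. Potts terms have the same form, since $\Delta(x_i\ne x_j)=\sum_l\Delta(x_i=l)\Delta(x_j\ne l)$. □

The base layer may more generally have metric potentials for expansion, or semi-metric potentials for swap (Boykov et al, 2001).

On an exclusive hierarchy, the first completion is obtained from $|\mathcal L|$ cuts. To maintain completions, add the cost $1/(D(|\mathcal A|+1))$ for each auxiliary variable that is not free, where $D$ is a common denominator of all costs. This only breaks ties. By Theorem 1, each later cut then returns an optimal higher-order move together with its completion.

The argument extends to fusion moves. Call $\mathbf x^0$ and $\mathbf x^1$ *nested* if, for each label $l$, one of $X^0_l$ and $X^1_l$ contains the other. The $\alpha$-expansion $\beta$-shrink moves of Schmidt and Alahari (2011) are fusions of nested labellings.

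**Proposition 2:** Let $H$ be exclusive, and let $B$ consist of unary and Potts terms. Given two nested labellings and their completions, one cut minimises $E(\mathbf x)$ over all $\mathbf x$ with $x_i\in\{x_i^0,x_i^1\}$ for every $i$.

*Proof:* Call $l$ rising if $X_l^0\subseteq X_l^1$, and falling otherwise. If $x_i^0\ne x_i^1$, then $x_i^1$ is rising and $x_i^0$ is falling. Every fusion has $X_l\subseteq X_l^1$ for rising $l$, and $X_l\subseteq X_l^0$ for falling $l$.

By Lemmas 1 and 2, its completion gives $c$ a rising label only if the completion of $\mathbf x^1$ gives $c$ that label. The same holds for falling labels and $\mathbf x^0$. All these completions therefore lie in one two-sided move, and Lemma 3 applies. □

## 6 Recognising Exclusive Hierarchies

Deciding exclusivity is coNP-complete in general. An overlap can be verified with two cuts. For hardness, take one segment with positive integer pixel weights of even total $W$, slope $1$, and reward $(W+1)/2$ for two labels. A set of pixels claims the segment exactly when its weight is at least $W/2$. An overlap is therefore a solution of Partition (Karp, 1972).

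This difficulty comes from the indivisibility of pixels. We now give conditions that depend only on weight totals.

### 6.1 Supported Sets

For $Z\subseteq T$, definition (2) gives

$$f_l(X,T\setminus Z)-f_l(X,T)=r^l(Z)-u^l\big(Z,\overline{X\cup T}\big)+u^l(T\setminus Z,Z). \tag{7}$$

Call $T$ *supported* for $(l,X)$ if (7) is positive for every non-empty $Z\subseteq T$.

**Lemma 4:** The claim $T_l(X)$ is supported, and it contains every supported set. Moreover, $T$ is supported if and only if there are *payments* $0\le p_{cd}\le u^l_{cd}$, for $c,d\in T$, such that every $c\in T$ has positive *surplus*

$$r_c^l-u^l\big(\{c\},\overline{X\cup T}\big)+\sum_{d\in T}(p_{dc}-p_{cd}). \tag{8}$$

*Proof:* The set $T^*=T_l(X)$ is supported because it is the smallest minimiser. If $T$ is supported and $T\not\subseteq T^*$, then $f_l(X,T\cap T^*)>f_l(X,T)$. Submodularity gives $f_l(X,T\cup T^*)<f_l(X,T^*)$, a contradiction.

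The sum of (8) over $Z$ is at most (7), so positive surpluses imply that $T$ is supported. For the converse we use the feasibility theorem of Gale (1957). For real numbers $h_c$, it states that payments with $h_c+\sum_d(p_{dc}-p_{cd})\ge0$ for all $c\in T$ exist if and only if $\sum_{c\in Z}h_c+u^l(T\setminus Z,Z)\ge0$ for all $Z\subseteq T$. Apply it to $h_c=r_c^l-u^l(\{c\},\overline{X\cup T})-\varepsilon$, with $\varepsilon>0$ sufficiently small. □

### 6.2 A Local Inequality

For labels $\beta\ne\gamma$, put

$$m_{cv}=\min\big(u^\gamma_{cv}-u^\beta_{vc},\;u^\beta_{cv}-u^\gamma_{vc}\big).$$

**Proposition 3:** $H$ is exclusive if, for all $c\in\mathcal A$ and all $\beta\ne\gamma$,

$$r_c^\beta+r_c^\gamma\le\sum_v m_{cv}. \tag{9}$$

*Proof:* Suppose that $Z=T_\beta(X)\cap T_\gamma(Y)$ is non-empty, with $X\cap Y=\emptyset$. Expression (7) is positive for both claims. Add the two expressions.

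A variable $v\notin Z$ lies in at most one of $X\cup T_\beta(X)$ and $Y\cup T_\gamma(Y)$. For $c\in Z$, the pair $(c,v)$ contributes $u^\beta_{vc}-u^\gamma_{cv}$ if $v$ lies in the first set, $u^\gamma_{vc}-u^\beta_{cv}$ if it lies in the second, and $-u^\beta_{cv}-u^\gamma_{cv}$ otherwise. Each of these is at most $-m_{cv}$. For $c,d\in Z$ we have

$$m_{cd}+m_{dc}\le(u^\gamma_{cd}-u^\beta_{dc})+(u^\beta_{dc}-u^\gamma_{cd})=0.$$

Consequently

$$0<\sum_{c\in Z}\Big(r_c^\beta+r_c^\gamma-\sum_{v\notin Z}m_{cv}\Big)\le\sum_{c\in Z}\Big(r_c^\beta+r_c^\gamma-\sum_v m_{cv}\Big)\le0,$$

which is impossible. □

In a layered hierarchy, let $W_c^l=k_c^l\sum_v w_v$, with the sum taken over the children of $c$. Then (9) becomes

$$r_c^\beta+r_c^\gamma+\sum_{\text{parents }e}w_c\max(k_e^\beta,k_e^\gamma)+\sum_{\text{neighbours }d}\big|K_{cd}^\beta-K_{cd}^\gamma\big|\le\min(W_c^\beta,W_c^\gamma). \tag{10}$$

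Connections within a layer enter only through their variation between labels.

### 6.3 A Sharp Threshold

Consider layered hierarchies in which the slopes $k_c$ and the weights $K_{cd}$ do not depend on the label. Rewards may still do so. Write $W_c$ for the child weight of $c$, and $P_c=\sum_{\text{parents }e}w_ck_e$ for its parent weight. Let $\mathcal F(\rho,\pi)$ be the class of these hierarchies with

$$0\le r_c^l\le\rho W_c\quad\text{and}\quad P_c\le\pi W_c\qquad\text{for all }c,l.$$

The depth, the number of labels and the size of $K_{cd}$ are unrestricted.

**Theorem 3:** Let $\rho>0$ and $\pi\ge0$.

(a) If $2\rho+\pi\le1$, every member of $\mathcal F(\rho,\pi)$ is exclusive, and both range moves are transformationally optimal for it.

(b) If $2\rho+\pi>1$, some member has a void label and is not exclusive. It has three labels, two auxiliary layers, and no connections within them. Both range moves fail to be transformationally optimal for it, and the hardness in Theorem 2 applies.

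*Proof:* Part (a) follows from (10) and Theorem 1, since $r_c^\beta+r_c^\gamma+P_c\le(2\rho+\pi)W_c$.

For (b), we may decrease $\rho$ and $\pi$. If $\rho+\pi>1$, divide both by $\rho+\pi$, after which $2\rho+\pi=1+\rho>1$. Decreasing them slightly if necessary, we may assume that they are rational, with $\rho>0$ and $\rho+\pi\le1<2\rho+\pi$. Choose positive integers $j<n$ and $n'$ such that

$$1-\rho-\pi<j/n<\rho,\qquad \rho(n+n')\ge n.$$

The first auxiliary layer has two disjoint segments $d$ and $e$, with $n$ and $n'$ pixels of unit weight, and slope $1$. The second has one variable $c$ of slope $\pi$, whose children $d$ and $e$ have weights $n$ and $n'$. Each auxiliary variable $v$ has reward $\rho W_v$ for $\beta$ and for $\gamma$, and reward $0$ for $\bot$. This hierarchy belongs to $\mathcal F(\rho,\pi)$.

The label $\bot$ is void. Indeed $f_\bot\ge0$, and for $l\in\{\beta,\gamma\}$,

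$$f_l(\emptyset,T)\ge\sum_{v\in T}(W_v-P_v-\rho W_v)\ge0.$$

Let $X$ consist of all pixels of $e$ and $j$ pixels of $d$, and let $Y$ be the remaining pixels. The set $\{d\}$ is supported for $(\gamma,Y)$, because $\rho n-j>0$.

If $\pi=0$, then $\{d\}$ is also supported for $(\beta,X)$, because $\rho n-(n-j)>0$. If $\pi>0$, we check that $\{c,d,e\}$ is supported for $(\beta,X)$. For non-empty $Z$ with $d\notin Z$, (7) is at least $r^\beta(Z)>0$. If $d\in Z$, then $c$ contributes either its reward $\rho\pi(n+n')\ge\pi n$ or its weight $u_{cd}^\beta=\pi n$. So (7) is at least $\rho n+\pi n-(n-j)>0$.

By Lemma 4, $d\in T_\beta(X)\cap T_\gamma(Y)$. Theorem 2 completes the proof. □

For comparison, condition (43) of Ladický et al (2014) asks that the unary term and the largest costs of all other connections at $c$ sum to less than $W_c/2$. If the costs within a layer total at most $\nu W_c$, this reads $\rho+\pi+\nu<1/2$. Theorem 3 removes $\nu$, halves the coefficient of $\pi$, and shows that no further improvement is possible. With one auxiliary layer and label-independent edge weights, their majority condition (11) suffices by itself.

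### 6.4 Refinements

A *refinement* of $H$ replaces each variable by $N$ copies with the same rewards. For each pair of distinct variables $c\in\mathcal A$ and $v$, it chooses a rational doubly stochastic $N\times N$ matrix $M^{cv}$, with $M^{dc}$ the transpose of $M^{cd}$ when both variables are auxiliary. The weight from copy $a$ of $c$ to copy $b$ of $v$ is $M^{cv}_{ab}u^l_{cv}$.

Each copy has the same total weight to its children, parents and neighbours as the original. Conditions stated in these totals, such as (9) and the earlier condition (43), are therefore preserved. Taking $N=1$ gives $H$ itself.

**Theorem 4:** One can decide in polynomial time whether every refinement of $H$ is exclusive.

- If so, both range moves are transformationally optimal for $H$ and all its refinements.
- If not, and $H$ has a void label, then some refinement has a void label and is not exclusive. Both moves fail to be transformationally optimal for it, and the hardness in Theorem 2 applies.

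*Proof:* We test each pair $\beta\ne\gamma$ separately. A *state* is a subset of $\{\beta,\gamma\}$. Auxiliary variables may have any state, while pixels have state $\{\beta\}$ or $\{\gamma\}$. Consider the polytope $Q$ in the following variables:

- a probability distribution $\mu_v(s)$ on the states of each variable $v$;
- for $c\in\mathcal A$ and $v\ne c$, a joint distribution $\mu_{cv}(s,t)$ with marginals $\mu_c$ and $\mu_v$, where $\mu_{cd}(s,t)=\mu_{dc}(t,s)$ for $c,d\in\mathcal A$;
- for distinct $c,d\in\mathcal A$ and $l\in s\cap t$, a payment $0\le p^l_{cd}(s,t)\le u^l_{cd}\,\mu_{cd}(s,t)$.

For every $c\in\mathcal A$, state $s$ and $l\in s$, we require $\sigma_c^l(s)\ge0$, where

$$\sigma_c^l(s)=r_c^l\mu_c(s)-\sum_v\sum_{t\not\ni l}u^l_{cv}\,\mu_{cv}(s,t)+\sum_{d\in\mathcal A\setminus\{c\}}\sum_{t\ni l}\big(p^l_{dc}(t,s)-p^l_{cd}(s,t)\big). \tag{11}$$

Note that $\mu_c(s)=0$ forces $\sigma_c^l(s)=0$. A *witness* is a rational point of $Q$ with two properties: $\sigma_c^l(s)>0$ whenever $l\in s$ and $\mu_c(s)>0$, and $\mu_c(\{\beta,\gamma\})>0$ for some $c$.

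*An overlap gives a witness.* Suppose that $T_\beta(X)$ and $T_\gamma(Y)$ overlap in a refinement, with $X,Y$ disjoint. By Lemma 1 we may assume that $X\cup Y$ contains all pixels. Let the state of a copy contain $\beta$ if the copy lies in $X\cup T_\beta(X)$, and $\gamma$ if it lies in $Y\cup T_\gamma(Y)$.

Let $\mu_v(s)$ be the fraction of copies of $v$ in state $s$. Let $\mu_{cv}(s,t)$ be $1/N$ times the sum of $M^{cv}_{ab}$ over copies $a$ in state $s$ and $b$ in state $t$. The marginals are correct because $M^{cv}$ is doubly stochastic.

Lemma 4 supplies payments for both claims, and we may take them rational. Sum them over the same groups of copies and divide by $N$. Then $\sigma_c^l(s)$ is $1/N$ times the total surplus of the copies of $c$ in state $s$. It is positive whenever such copies exist, so we have a witness.

*A witness gives an overlap.* Let $N$ be a common denominator of the numbers $\mu_v(s)$, and put $N\mu_v(s)$ copies of $v$ in state $s$. For a copy $a$ of $c$ in state $s$ and a copy $b$ of $v$ in state $t$, set

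$$M^{cv}_{ab}=\frac{\mu_{cv}(s,t)}{N\mu_c(s)\mu_v(t)}.$$

These matrices are doubly stochastic and satisfy the transpose condition. If $v$ is auxiliary and $l\in s\cap t$, let $a$ pay $b$ the amount $p^l_{cv}(s,t)/(N\mu_c(s)\mu_v(t))$, which is at most $M^{cv}_{ab}u^l_{cv}$.

Consider the auxiliary copies whose state contains $l$, together with the pixel copies in state $\{l\}$. The surplus (8) of a copy of $c$ in state $s$ is $\sigma_c^l(s)/\mu_c(s)>0$. By Lemma 4, these auxiliary copies lie in the claim of these pixels. A copy in state $\{\beta,\gamma\}$ therefore lies in two claims made by disjoint sets of pixels.

*Finding a witness.* Repeat the following step. For each undeleted pair $(c,s)$ and each $l\in s$, maximise $\sigma_c^l(s)$ over the current polytope. If one of the maxima is zero, *delete* that pair by adding the constraint $\mu_c(s)=0$.

The polytope stays non-empty, since all auxiliary variables may have state $\emptyset$. By induction it retains every witness: a witness in the polytope with $\sigma_c^l(s)=0$ must have $\mu_c(s)=0$. There are at most $3|\mathcal A|$ deletions, so only polynomially many linear programs are solved.

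If every pair $(c,\{\beta,\gamma\})$ is eventually deleted, there is no witness. Otherwise, average the rational maximisers found in the last round. At this point $\sigma_c^l(s)>0$ for every undeleted pair and every $l\in s$. In particular $\mu_c(\{\beta,\gamma\})>0$ for some $c$, so the average is a witness.

*Void labels are preserved.* Let $X$ be $\emptyset$ or $\mathcal V$, let $X'$ be the set of all copies of its pixels, and let $T'$ be any set of auxiliary copies. Write $\theta_v$ for the fraction of the copies of $v$ that lie in $X'\cup T'$. By double stochasticity, the weight from copies of $c$ in $T'$ to copies of $v$ outside $X'\cup T'$ is at least $Nu^l_{cv}\max(\theta_c-\theta_v,0)$. Hence the function $f'_l$ of the refinement satisfies

$$f'_l(X',T')\ge N\int_0^1 f_l\big(X,\{c\in\mathcal A:\theta_c>\xi\}\big)\,d\xi.$$

Thus (4) passes to every refinement. The remaining assertions follow from Theorems 1 and 2. □

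Consider any condition that guarantees transformational optimality of either range move and is preserved by refinement. By Theorem 4, every hierarchy that has a void label and meets this condition passes our test. In this sense the test cannot be weakened.

## 7 Conclusion

Range moves are transformationally optimal whenever the claims of different labels cannot overlap. This contains the earlier guarantee, extends it to swaps with connections between segments, and uses graphs of the same size. For hierarchies with a void label the condition is necessary, and it separates expansions solvable by one cut from NP-hard ones. For label-independent edge weights, the boundary is $2\rho+\pi=1$.

We have not characterised transformational optimality for hierarchies without a void label, where exclusivity remains sufficient. We also report no experiments. In particular, the segment potentials learnt by Ladický et al (2014) have label-dependent slopes, so they would have to be checked with (10) or Theorem 4 rather than Theorem 3.
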